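# A Sharp Theory of Certified Data Removal by a Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The original method for certified data removal perturbs the training objective once with Gaussian noise and then serves each deletion by a deterministic Newton step. Its published guarantee states that the output is indistinguishable from retraining whenever the gradient residual is small relative to the noise. We show that this statement is false, already for logistic regression, and we determine when the method is certified. The missing quantity is the $\ell_2$ norm of the eigenvalues of the residual's Jacobian. Together with the residual, it yields a certificate that has no explicit dependence on the dimension.

For logistic regression with $n$ samples and regularization $\lambda$, the noise needed to delete $m\ll\lambda n$ samples is of order $m^2/(\lambda n)$, which is smaller than the original calibration by a factor $1/\lambda$. For general convex losses in $\mathbb R^d$ with Lipschitz Hessians, the Newton step supports only $\widetilde\Theta(n/\sqrt d)$ deletions, essentially as many as leaving the model unchanged. One more derivative raises this number to $\Theta(n/d^{1/4})$.

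## 1 Introduction

Machine unlearning aims to remove the influence of selected training samples without retraining (Cao and Yang, 2015; Ginart et al., 2019). Guo et al. (2020) called a removal *certified* if the updated model is statistically indistinguishable from a retrained one. They proposed a method with two stages:

1. *Training.* Minimize the regularized empirical loss plus a random linear term with coefficient vector $b$.
2. *Removal.* Take one Newton step on the objective of the remaining samples.

This method injects no noise at deletion time and keeps no unperturbed copy of the model. Its guarantee rests on a simple rule: the output is certified once the noise level dominates the gradient left over after the Newton step. The rule has been reused for unlearning graph data, features and labels (Chien et al., 2023; Warnecke et al., 2023).

The proof of the rule treats the leftover gradient as a shift that is independent of $b$. It is in fact a deterministic function of $b$, and this raises two difficulties. The change of variables acquires a Jacobian. Moreover, the shift may correlate with $b$, and bounding that correlation by Cauchy–Schwarz costs a factor $\sqrt d$. Analyses such as that of Sekhari et al. (2021) avoid both difficulties by adding fresh noise after the update. To our knowledge, whether the original method is certified has remained undecided.

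**This paper.** We settle this question. Our contributions are as follows.

- *A counterexample.* For logistic regression with any noise level, the residual can be uniformly as small as desired while the total variation distance from retraining tends to one.
- *A valid certificate.* One additional bound, on the eigenvalues of the residual's Jacobian, suffices. The certificate needs no linear structure and has no explicit dimension factor.
- *Sharp thresholds.* We determine the noise needed for logistic regression up to constants. For general convex losses, we determine the dimension dependence of the number of permissible deletions up to a factor $\sqrt{\log d}$.
- *Risk guarantees without fresh noise.* After smoothing the loss, the method matches the excess risk of Sekhari et al. (2021), up to logarithms, under their assumptions. With one more derivative, the exponent in the dimension-dependent term improves from $1/4$ to $1/3$.

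**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. If a real square matrix $J$ has complex eigenvalues $\nu_1,\dots,\nu_d$, we set
$$\operatorname{eig}(J):=\Big(\sum_i|\nu_i|^2\Big)^{1/2}.$$
This quantity is invariant under similarity, and Schur's inequality gives $\operatorname{eig}(J)\le\|J\|_{\mathrm F}$. The total variation distance is $\mathsf{TV}$. The symbols $c,C,c_1,C_1,\dots$ denote positive universal constants.

## 2 Preliminaries

### 2.1 Certified removal

Two random vectors $X$ and $Y$ are *$(\varepsilon,\delta)$-indistinguishable* if every measurable set $E$ satisfies
$$\mathbb P(X\in E)\le e^{\varepsilon}\,\mathbb P(Y\in E)+\delta\qquad\text{and}\qquad\mathbb P(Y\in E)\le e^{\varepsilon}\,\mathbb P(X\in E)+\delta.$$

Fix a dataset $S$ with $|S|\le n$ and a subset $U$ with $|U|\le m$ to be deleted. Let $R=S\setminus U$. For a randomized learner $A$, a removal is *$(\varepsilon,\delta)$-certified* if its output, computed from $A(S)$, is $(\varepsilon,\delta)$-indistinguishable from $A(R)$. We assume throughout that $\varepsilon\le1$ and $\delta\le1/e$.

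### 2.2 Loss perturbation and the Newton update

**Training.** Fix $\Lambda,\sigma>0$. For convex losses $\ell(\cdot\,;z)$ on $\mathbb R^d$, define
$$F_S(w)=\sum_{z\in S}\ell(w;z)+\frac\Lambda2\|w\|^2,\qquad A(S)=\arg\min_w\big\{F_S(w)-\langle b,w\rangle\big\},\qquad b\sim\mathcal N(0,\sigma^2I_d).$$

**Removal.** Let $H(w)=\nabla^2F_R(w)$ and $g(w)=\nabla F_S(w)-\nabla F_R(w)$. Starting from $w=A(S)$, the Newton update returns
$$w^-=w+\Delta,\qquad\Delta=H(w)^{-1}g(w).\tag{1}$$
It needs only $w$, the stored matrix $\nabla^2F_S(w)$ and the deleted samples.

**The residual.** The gradient residual is
$$u(b):=\nabla F_R(w^-)-b.$$
The map $\nabla F_R$ is a homeomorphism of $\mathbb R^d$ that sends $A(R)$ to $b$ and $w^-$ to $b+u(b)$. Hence the removal is certified exactly when $b+u(b)$ and $b$ are indistinguishable.

Theorem 3 of Guo et al. (2020) asserts, for linear models, that $\|u\|\le r$ and $\sigma=ar/\varepsilon$ imply an $(\varepsilon,1.5e^{-a^2/2})$ certificate. Their regularization is proportional to the current number of samples, whereas we hold $\Lambda$ fixed. Our counterexample covers both conventions.

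## 3 Certification theory for the Newton update

### 3.1 Assumptions

**Assumption 1.** Each loss is convex and twice differentiable, satisfies $\|\nabla\ell\|\le1$, and has a $1$-Lipschitz Hessian.

Other values of these two constants reduce to this case by rescaling $w$ and $\ell$. Besides the *general* class defined by Assumption 1, we study four subclasses.

- *Smoothed losses:* $\ell(w;z)=\mathbb E\,\ell_0(w+hW;z)$, where $\ell_0$ obeys Assumption 1, $W\sim\mathcal N(0,I_d)$ and $h=\Lambda/(n\sqrt d)$.
- *Third-order smooth losses:* Assumption 1 holds and $\nabla^3\ell$ is $1$-Lipschitz.
- *Linear models:* $\ell(w;z)=\varphi_z(\langle x_z,w\rangle)$, where $\|x_z\|\le1$, $\varphi_z$ is convex, $|\varphi_z'|\le1$ and $\varphi_z''$ is $1$-Lipschitz.
- *Logistic regression:* the linear model with $\varphi_z(t)=\rho(t):=\log(1+e^t)$. Labels are absorbed into the sign of $x_z$.

We write
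$$\lambda:=\Lambda/n\qquad\text{and}\qquad\theta:=m/\Lambda,$$
and assume $\lambda\le1$.

### 3.2 Main results

Our first theorem applies to any deterministic update whose residual is locally Lipschitz.

**Theorem 1.** *Suppose that $u$ is locally Lipschitz, that $\|u(b)\|\le r$ for all $b$, and that $\operatorname{eig}(\nabla u(b))\le\tau$ for almost all $b$. Then the removal is $(\varepsilon,\delta)$-certified provided that*
$$\frac r\sigma\le\frac{\varepsilon}{10\sqrt{\log(1/\delta)}}\qquad\text{and}\qquad\tau\le\frac{\varepsilon}{10\log(1/\delta)}.\tag{2}$$

The second condition does not involve $\sigma$. The next theorem evaluates both quantities for the Newton update.

**Theorem 2.** *The update (1) satisfies the hypotheses of Theorem 1 with the following values.*

| Losses | Range | $r$ | $\tau$ |
|---|---|---|---|
| General | $\theta\le\lambda$ | $m\theta/(2\lambda)$ | $5\sqrt d\,\theta/\lambda$ |
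| Smoothed | $\theta\le\lambda$ | $m\theta/(2\lambda)$ | $3\sqrt d\,\theta^2/\lambda^2$ |
| Third-order smooth | $\theta\le\sqrt\lambda$ | $m\theta/\sqrt\lambda$ | $6\sqrt d\,\theta^2/\lambda$ |
| Linear models | $\theta\le\lambda$ | $m\theta/(2\lambda)$ | $5\theta/\lambda$ |
| Logistic regression | $\theta\le1/2$ | $m\theta$ | $3\theta^2$ |

Both theorems are proved in Section 5. We now describe their consequences and the matching lower bounds.

**Linear models.** For logistic regression in any dimension, the update is certified once
$$\sigma\ge\frac{10m^2\sqrt{\log(1/\delta)}}{\varepsilon\Lambda}\qquad\text{and}\qquad\Lambda\ge m\sqrt{\frac{30\log(1/\delta)}{\varepsilon}}.$$
For other linear models the table gives $\tau=10r/m$. The first condition in (2) then implies the second whenever $\sigma\le m/(10\sqrt{\log(1/\delta)})$. In that range, calibrating the noise to the *worst-case* residual bound is valid up to constants.

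Successive deletions are also covered.

**Corollary 1.** *For logistic regression, delete a fixed sequence of $k$ samples one at a time, applying (1) at the current model each time. The final model is $(\varepsilon,\delta)$-certified if*
$$k\log(3k/\delta)\le\varepsilon\Lambda\min\{\sigma,\Lambda\}/30.$$

**Excess risk.** Let $S$ consist of $n$ i.i.d. samples, and let $\mathcal L$ be the population loss. Set
$$\varepsilon_0=\frac{\varepsilon}{10\log(1/\delta)},\qquad\Gamma=\frac{\sqrt d\,m^2}{\varepsilon_0n^2},\qquad\mathcal R=\mathbb E\max_{U\subseteq S,\,|U|\le m}\mathcal L(w^-)-\min_{\|w\|\le1}\mathcal L(w).$$

**Corollary 2.** *Suppose that $\Gamma\le1/6$. In each case below, $\Lambda$ and $\sigma$ can be chosen so that (1) is $(\varepsilon,\delta)$-certified and the stated bound holds.*

*(a) If the losses obey Assumption 1 and the method is run on their smoothed versions, then $\mathcal R\le C\,\Gamma^{1/4}$, with the risk measured by the original losses.*

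*(b) If the losses are third-order smooth, then $\mathcal R\le C\big(\sqrt{m/n}+\Gamma^{1/3}\big)$.*

The corollaries are proved in Appendix A.

**Why a residual bound is not enough.** The second condition in (2) cannot be dropped.

**Theorem 3.** *Fix any $\sigma>0$ and $r>0$. There is a sequence of logistic regression problems with $d\to\infty$, $n=d+1$ and $m=1$ for which*
$$\sup_b\|u(b)\|\le r\qquad\text{and}\qquad\mathsf{TV}\big(w^-,A(R)\big)\to1.$$
*The same holds when the regularization is proportional to the current number of samples.*

Taking $r/\sigma$ small contradicts Theorem 3 of Guo et al. (2020). This example is weakly regularized. Part (a) of the next theorem supplies a well-conditioned example outside the class of linear models.

**Sharpness.** For general losses we consider noise levels $\sigma\le\Lambda/\sqrt d$. Larger noise would by itself move the minimizer of a flat loss by more than one unit in root mean square.

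**Theorem 4.** *In each of the following cases there is a problem instance with $\mathsf{TV}(w^-,A(R))\ge0.9$. In (a) and (b), assume $d\ge C$, $m\le n/2$ and $\sigma\le\Lambda/\sqrt d$.*

*(a) General losses, whenever $m\ge C\Lambda\sqrt{(\log d)/d}$.*

*(b) Third-order smooth losses, whenever $m\ge C\Lambda d^{-1/4}$.*

*(c) One-dimensional logistic regression, whenever $1\le m\le\Lambda/4$ and $\sigma\le cm^2/\Lambda$.*

Theorems 3 and 4 are proved in Appendix B.

Fix $\lambda$ and small constants $\varepsilon,\delta$. By Theorems 1, 2 and 4, the largest certifiable $m$ is $\widetilde\Theta(n/\sqrt d)$ for general losses and $\Theta(n/d^{1/4})$ for third-order smooth losses. Part (c) shows that the logistic noise level $m^2/\Lambda$ is optimal.

For comparison, the trivial update $w^-=w$ has $r=m$ and $\tau\le\sqrt{2d}\,\theta$, by (5) below. It is therefore certified up to $m\asymp\Lambda/\sqrt d$. Under Assumption 1 alone, the worst-case gain from the Newton step is thus at most a factor of order $\sqrt{\log d}$.

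The residual does not reveal this failure. In part (a), take $\lambda=1$, $\sigma=n/\sqrt d$ and the smallest allowed $m$. Then $r/\sigma=O((\log d)/\sqrt d)$.

**Comparisons to previous works.**

- Guo et al. (2020) bound the residual of linear models by $O(m^2/(\lambda^2n))$. We provide the missing justification for calibrating to a bound of this order, in the range described above. For logistic regression we reduce the noise by a factor $1/\lambda$, using the self-concordance properties studied by Bach (2010).
- Sekhari et al. (2021) store the same Hessian, but keep an unperturbed model and add fresh noise to the output. Under Assumption 1, their excess risk is $\widetilde O(\sqrt{m/n}+\Gamma^{1/4})$. Corollary 2(a) matches this without either ingredient. The better exponent in Corollary 2(b) comes from a sharper analysis of the Newton step, and we do not claim that it is specific to loss perturbation.
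- Watkins and Arora (2026) prove differential privacy for finitely many gradient steps on a perturbed objective, also by controlling a Jacobian. Their bound without an explicit dimension factor is for generalized linear models. We compare an update with retraining and allow general convex losses.

## 4 Other related works

**Unlearning.** Output noise underlies the guarantees of Neel et al. (2021), Suriyakumar and Wilson (2022), and Kuang and Xia (2026). Ullah et al. (2021) obtain exact unlearning through coupling. Theorem 3 does not affect these approaches.

**Objective perturbation.** Loss perturbation originates in differential privacy (Chaudhuri et al., 2011; Kifer et al., 2012), where the Jacobian is handled through low-rank Hessians. Iyengar et al. (2019) accommodate approximate minimizers by adding output noise. Agarwal et al. (2023) and Redberg et al. (2023) discuss the dependence between the noise and the shift, and the role of linear structure in controlling it.

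**Changes of variables.** Identity (9) below is a finite-dimensional form of the formula of Ramer (1974); see Üstünel and Zakai (2000) for versions based on degree theory. We also use two techniques found in the analysis of deterministic diffusion samplers by Li et al. (2024). One is to expand a log-determinant with a squared Frobenius remainder. The other is to control a term that lacks a good pointwise bound through the fact that a density integrates to one.

## 5 Analysis

### 5.1 Preliminary facts

**The degree formula.** Let $T:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz with $T-\mathrm{id}$ bounded. Then $T$ has Brouwer degree one, and almost every $y$ satisfies
$$\sum_{x\in T^{-1}(y)}\operatorname{sign}\det\nabla T(x)=1$$
(see, e.g., Fonseca and Gangbo, 1995). Suppose also that $\det\nabla T>0$ almost everywhere. Since $T$ maps null sets to null sets, almost every point then has exactly one preimage. The area formula gives, for measurable $f\ge0$,
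$$\int f(T(x))\det\nabla T(x)\,dx=\int f(y)\,dy.\tag{3}$$

**Log-determinants.** A complex number $z$ with $|z|\le1/2$ satisfies $|\log(1+z)-z|\le|z|^2$. Apply this to the eigenvalues of a real matrix $J$. If $|s|\operatorname{eig}(J)\le1/2$, then $\det(I+sJ)>0$ and
$$\big|\log\det(I+sJ)-s\operatorname{tr}J\big|\le s^2\operatorname{eig}(J)^2.\tag{4}$$

**Basic bounds on the update.** Fix a unit vector $v$ and let $\beta=v^\top\nabla^2\ell(w)v$. Under Assumption 1, the second derivative of $t\mapsto\ell(w+tv)$ is at least $(\beta-|t|)_+$, and its integral is at most $2$. Hence $\beta^2\le2$.

Write $G=\nabla g\succeq0$. Since $H\succeq\Lambda I$ and $\|g\|\le m$, we obtain
$$\|\Delta\|\le\theta,\qquad\Delta^\top H\Delta\le m\theta,\qquad\|G\|/\Lambda\le\sqrt2\,\theta.\tag{5}$$

**The Jacobian of the residual.** Let $H=H(w)$. At any point where $H(\cdot)$ is differentiable, define
$$K=\nabla^3F_R(w)[\Delta,\cdot,\cdot],\qquad D=H(w+\Delta)-H-K.$$
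For a matrix $X$, write $\widetilde X=H^{-1/2}XH^{-1/2}$.

**Lemma 1.** *Under Assumption 1, the residual of (1) is locally Lipschitz and equals*
$$u=\nabla F_R(w+\Delta)-\nabla F_R(w)-H\Delta.\tag{6}$$
*For almost every $b$,*
$$\operatorname{eig}(\nabla u(b))\le\big\|\widetilde D+(\widetilde K+\widetilde D)(\widetilde G-\widetilde K)\big\|_{\mathrm F}.\tag{7}$$

*Proof.* Optimality gives $b=\nabla F_R(w)+g(w)$, and $g=H\Delta$. This proves (6).

The map $w\mapsto b$ is bi-Lipschitz with Jacobian $H+G$, and $H(\cdot)$ is Lipschitz. Hence $u$ is locally Lipschitz, and $H(\cdot)$ is differentiable at $w$ for almost every $b$. The third derivative is symmetric at such points.

Differentiating $H\Delta=g$ gives $\nabla\Delta=H^{-1}(G-K)$. Therefore
$$E:=\frac{\partial u}{\partial w}=H(w+\Delta)(I+\nabla\Delta)-H-G=D+(K+D)H^{-1}(G-K).$$
The matrix $\nabla u(b)=E(H+G)^{-1}$ is similar to $\widetilde E(I+\widetilde G)^{-1}$. Since $\widetilde G\succeq0$, Schur's inequality yields (7). $\square$

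### 5.2 Main steps for the proofs of Theorems 1 and 2

**Step 1: a family of normalized density ratios.** Let $\phi$ be the density of $b$. For $|s|\tau\le1/2$, set $T_s=\mathrm{id}+su$ and
$$Z_s(b)=\log\frac{\phi(T_s(b))\det\nabla T_s(b)}{\phi(b)}.$$
By (4),
$$Z_s=s\Big(\operatorname{div}u-\frac{\langle b,u\rangle}{\sigma^2}\Big)-\frac{s^2\|u\|^2}{2\sigma^2}+e_s,\qquad|e_s|\le s^2\tau^2.\tag{8}$$
By (3),
$$\mathbb E\,e^{Z_s}=1.\tag{9}$$

The term in parentheses in (8) contains both the trace of the Jacobian and the correlation of $u$ with $b$. Bounding either directly would cost a factor $\sqrt d$. We instead cancel the whole term by comparing two values of $s$.

**Step 2: proof of Theorem 1.** Let $P$ and $Q$ be the laws of $T_1(b)$ and $b$. By (3), they are mutually absolutely continuous, and $\log\frac{dP}{dQ}(T_1(b))=-Z_1(b)$.

Put $V=r^2/(2\sigma^2)+\tau^2$. For every real $t$ with $|t|\tau\le1/2$, the expansion (8) gives
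$$-tZ_1\le Z_{-t}+(t^2+|t|)V.$$
Exponentiating and using (9), we get
$$\mathbb E_P\Big[\Big(\frac{dP}{dQ}\Big)^t\Big]\le\exp\big((t^2+|t|)V\big).\tag{10}$$

Now let $L=\log(1/\delta)\ge1$ and $t=2L/\varepsilon\ge2$. Condition (2) implies $(t+1)\tau\le0.3$ and $V\le0.015\,\varepsilon^2/L$. Consequently,
$$(t+1)(t+2)V\le3t^2V\le L.$$
Applying (10) with the exponents $t$ and $-(t+1)$ shows that $\mathbb E_P(dP/dQ)^t$ and $\mathbb E_Q(dQ/dP)^t$ are both at most $e^L$. By Markov's inequality,
$$P\Big(\frac{dP}{dQ}>e^\varepsilon\Big)\le e^{L-t\varepsilon}=\delta\qquad\text{and}\qquad Q\Big(\frac{dQ}{dP}>e^\varepsilon\Big)\le\delta.$$
These two bounds imply $(\varepsilon,\delta)$-indistinguishability, which proves Theorem 1.

**Step 3: general losses and linear models.** Let $\zeta=\theta/\lambda\le1$. The Hessian $H(\cdot)$ is $n$-Lipschitz, so (6) gives
$$\|u\|\le n\theta^2/2=m\theta/(2\lambda).$$
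The same Lipschitz bound and (5) give
$$\|\widetilde K\|\le\zeta,\qquad\|\widetilde K+\widetilde D\|\le\zeta,\qquad\|\widetilde D\|\le2\zeta,\qquad\|\widetilde G\|\le\sqrt2\,\zeta.\tag{11}$$
The matrix in (7) thus has operator norm at most $2\zeta+(1+\sqrt2)\zeta^2\le5\zeta$. Its Frobenius norm is at most $5\sqrt d\,\zeta$.

For linear models, the Hessian of each loss is a scalar multiple of $x_zx_z^\top$. Hence $H(\cdot)$ is $n$-Lipschitz in Frobenius norm. The first three bounds in (11) then hold in Frobenius norm, and the factor $\sqrt d$ disappears.

**Step 4: smoothed losses.** Smoothing preserves Assumption 1, so the bounds of Step 3 still hold. Let $F^0=\sum_{z\in R}\ell_0(\cdot\,;z)$. Holding $\Delta$ fixed, define
$$v(y)=\nabla F^0(y+\Delta)-\nabla F^0(y)-\nabla^2F^0(y)\Delta,\qquad\text{so that}\quad\|v(y)\|\le n\theta^2/2.$$
The matrix $D$ is the Jacobian at $w$ of $y\mapsto\mathbb E\,v(y+hW)$. Therefore
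$$D=h^{-1}\,\mathbb E\big[v(w+hW)W^\top\big].$$
The coordinates of $W$ are orthonormal in $L^2$, so Bessel's inequality gives $\|D\|_{\mathrm F}\le n\theta^2/(2h)$. With $h=\lambda/\sqrt d$, this yields $\|\widetilde D\|_{\mathrm F}\le\sqrt d\,\zeta^2/2$.

By (11), the product term in (7) contributes at most $(1+\sqrt2)\sqrt d\,\zeta^2$. The total is at most $3\sqrt d\,\zeta^2$.

**Step 5: third-order smooth losses.** Let $\xi=\theta/\sqrt\lambda\le1$. A nonnegative function $f$ with $B$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2Bf$, as one sees by evaluating $f$ at $w-\nabla f(w)/B$. This is the inequality of Glaeser (1963).

For a fixed vector $v$, apply it to $f_v(w)=v^\top H(w)v$ with $B=n\|v\|^2$. Since $\Lambda\|v\|^2\le v^\top Hv$,
$$\|\nabla f_v(w)\|\le\sqrt{2/\lambda}\;v^\top Hv.\tag{12}$$
Because $v^\top Kv=\langle\nabla f_v,\Delta\rangle$, we obtain $\|\widetilde K\|\le\sqrt2\,\xi$. Taylor's theorem gives $\|\widetilde D\|\le\xi^2/2$, and (5) gives $\|\widetilde G\|\le\sqrt2\,\xi$. The matrix in (7) therefore has operator norm at most
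$$\xi^2/2+\big(\sqrt2\,\xi+\xi^2/2\big)\,2\sqrt2\,\xi\le6\xi^2,$$
and Frobenius norm at most $6\sqrt d\,\xi^2$.

For the residual, note that $K\Delta=\nabla f_v(w)$ with $v=\Delta$. By (5), (6) and (12),
$$\|u\|\le\tfrac12\|K\Delta\|+\tfrac16n\theta^3\le\tfrac1{\sqrt2}m\xi+\tfrac16m\xi^2\le m\xi.$$

**Step 6: logistic regression.** The logistic loss satisfies $\rho''\le1/4$, $|\rho'''|\le\rho''$ and $|\rho''''|\le\rho''$. Hence $\rho''(t+s)\le e^{|s|}\rho''(t)$, and for $j\in\{1,2\}$,
$$\big|\rho^{(j)}(t+s)-\rho^{(j)}(t)-s\rho^{(j+1)}(t)\big|\le\tfrac12s^2e^{|s|}\rho''(t).\tag{13}$$
For $z\in R$, write $t_z=\langle x_z,w\rangle$ and $s_z=\langle x_z,\Delta\rangle$, so that $|s_z|\le\theta\le1/2$. Then
$$\|u\|\le\sum_z\rho''(t_z)s_z^2\le\Delta^\top H\Delta\le m\theta.$$

Let $v_z=\sqrt{\rho''(t_z)}\,H^{-1/2}x_z$. These vectors satisfy $\sum_zv_zv_z^\top\preceq I$ and $\|v_z\|^2\le\rho''(t_z)/\Lambda$. For any real coefficients $a_z$,
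$$\Big\|\sum_za_zv_zv_z^\top\Big\|_{\mathrm F}^2=\sum_{z,z'}a_za_{z'}\langle v_z,v_{z'}\rangle^2\le\sum_{z,z'}a_z^2\langle v_z,v_{z'}\rangle^2\le\sum_za_z^2\|v_z\|^2.$$
The matrix $\widetilde K$ has this form with $|a_z|\le|s_z|$. By (13), so does $\widetilde D$, with $|a_z|\le s_z^2\le\theta|s_z|$. Since $\sum_zs_z^2\|v_z\|^2\le m\theta/\Lambda=\theta^2$, we get
$$\|\widetilde K\|_{\mathrm F}\le\theta\qquad\text{and}\qquad\|\widetilde D\|_{\mathrm F}\le\theta^2.$$
Also $\|\widetilde G\|\le\theta/4$. The right side of (7) is thus at most $\theta^2+\frac32\theta\cdot\frac54\theta\le3\theta^2$. This completes the proof of Theorem 2. $\square$

## 6 Discussion

A small gradient residual does not certify a Newton update, but a small residual together with small Jacobian eigenvalues does. The second requirement is mild for well-regularized linear models. For general losses with Lipschitz Hessians, it determines how many deletions are possible.

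Our results have several limits. The certificates use bounds that hold uniformly in $b$, so they do not justify deciding whether to retrain from a residual measured at run time. They assume exact minimization during training, and deletion requests that do not depend on $b$. The smoothed method is analyzed with exact Gaussian integrals. For general losses, a factor $\sqrt{\log d}$ separates our upper and lower bounds, and we have not determined the optimal dependence on $\lambda$.

## Appendix A. Proofs of the corollaries

### A.1 Proof of Corollary 1

By Theorems 1 and 2 with $m=1$, each single update is $(\varepsilon/k,\delta/(3k))$-certified when applied to an exactly trained model. Later updates are fixed maps of the current model, so they preserve indistinguishability.

For $0\le j\le k$, consider the procedure that retrains after $j$ deletions and then applies the remaining $k-j$ updates. Consecutive procedures have $(\varepsilon/k,\delta/(3k))$-indistinguishable outputs. Chaining the $k$ comparisons gives the parameters $(\varepsilon,e^\varepsilon\delta/3)$, and $e^\varepsilon\le3$. $\square$

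### A.2 Proof of Corollary 2

Fix $b$. Replacing one sample moves $A(S)$ by at most $2/\Lambda$. The expected generalization gap is therefore at most $2/\Lambda$, by the stability argument of Bousquet and Elisseeff (2002).

Let $\widehat{\mathcal L}$ be the average training loss and let $\|w^*\|\le1$. Optimality of $w=A(S)$ and the inequality $\langle b,w\rangle/n-\lambda\|w\|^2/2\le\|b\|^2/(2\lambda n^2)$ give
$$\widehat{\mathcal L}(w)\le\widehat{\mathcal L}(w^*)+\frac\lambda2-\frac{\langle b,w^*\rangle}n+\frac{\|b\|^2}{2\lambda n^2}.$$
Moreover, $\|w^--w\|\le\theta$ for every $U$. Taking expectations,
$$\mathcal R\le\frac\lambda2+3\theta+\frac{\sigma^2d}{2\lambda n^2}.\tag{14}$$
In both parts we choose $\sigma=r/\varepsilon_0$, with $r$ from Theorem 2.

*(a)* Take $\lambda=(3\Gamma)^{1/4}$. Then $\tau=\varepsilon_0$, $\theta\le\lambda$ and $\sigma\sqrt d/n=\lambda^2/6$. Smoothing adds at most $\lambda$ to (14), because $\ell_0\le\ell\le\ell_0+h\sqrt d$. Hence $\mathcal R\le5\lambda$.

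*(b)* Take $\lambda=\max\{\sqrt{m/n},(6\Gamma)^{1/3}\}$. Then $\tau\le\varepsilon_0$, $\theta\le\lambda$ and $\sigma\sqrt d/n\le\lambda^{3/2}/6$. Hence $\mathcal R\le4\lambda$. $\square$

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 3

**Step 1: the instance.** Let $\eta=\min\{1,r/2\}$ and $\Lambda=1/(\eta\sqrt d)$. The retained samples are the basis vectors $e_1,\dots,e_d$. The deleted sample is $x_0=-\mathbf 1/\sqrt d$.

The regularization is $\Lambda$ after the deletion and $(1+\omega)\Lambda$ before it. Here $\omega=0$ gives our convention, and $\omega=1/d$ gives the proportional convention. In both cases $g=\nabla F_S-\nabla F_R$.

Let $a=\rho'(\langle x_0,w\rangle)\in(0,1)$. The optimality condition and the update read
$$\rho'(w_i)+(1+\omega)\Lambda w_i=b_i+a\eta\Lambda,\qquad\Delta_i=\frac{\Lambda(\omega w_i-a\eta)}{\rho''(w_i)+\Lambda}.\tag{15}$$

**Step 2: the residual is uniformly small.** By (13),
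$$|u_i|\le\tfrac12\rho''(w_i)\Delta_i^2e^{|\Delta_i|},\qquad\text{where}\quad|\Delta_i|\le1+|w_i|/d.$$
Suppose first that $|w_i|\le d$. Using $t^2\rho''(t)\le1$ and $\rho''/(\rho''+\Lambda)^2\le1/(4\Lambda)$, we get
$$|u_i|\le e^2\big(d^{-2}+\eta^2\Lambda/4\big).$$
If $|w_i|>d$, then $\rho''(t)\le e^{-|t|}$ gives, for large $d$,
$$|u_i|\le2(w_i/d)^2e^{-(1-2/d)|w_i|}\le d^{-2}.$$
Thus $\|u(b)\|\le e^2(d^{-3/2}+\eta/4)\le2\eta\le r$ for every $b$, once $d$ is large.

**Step 3: $a$ tends to one in probability.** If $b_i\ge1/2$, then (15) forces $w_i\ge0$, so $\rho'(w_i)\ge1/2$. Hence there is $p>0$, depending only on $\sigma$, such that $\sum_i\rho'(w_i)\ge pd$ with probability tending to one. Summing (15) over $i$ gives
$$(1+\omega)\Lambda\sum_iw_i=\sum_ib_i+a\sqrt d-\sum_i\rho'(w_i).$$
The right side is at most $-pd/2$ with probability tending to one. On that event $\langle x_0,w\rangle\ge p\eta d/4$, so $a\ge1-e^{-p\eta d/4}$.

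**Step 4: the update compresses an interval.** Substitute $w_i=\log\Lambda+t$, and define
$$\kappa(t)=t+e^t,\qquad N(t)=t-\frac\eta{1+e^t}.$$
Both functions are strictly increasing. On the event of Step 3, uniformly for $t$ in compact sets,
$$\frac{\rho'(w_i)+(1+\omega)\Lambda w_i}\Lambda-\log\Lambda\to\kappa(t),\qquad w_i^--\log\Lambda\to N(t).\tag{16}$$

Consider the function $\kappa(N(t))-\kappa(t)+\eta$. It equals $e^t(e^{-s}-1+s)$ with $s=\eta/(1+e^t)$, so it is positive and tends to zero as $t\to\infty$. We can therefore fix $t_1>0$ with
$$\kappa(N(t_1))-\kappa(N(0))<\kappa(t_1)-\kappa(0)=:L_1.$$
Choose a compact interval $I$ that contains $[N(0),N(t_1)]$ in its interior and whose image $\kappa(I)$ has length $L_0<L_1$.

**Step 5: a test.** Count the coordinates of the released model that lie in $\log\Lambda+I$. Put $\mu=d\Lambda/(\sigma\sqrt{2\pi})$, and note that $\mu\to\infty$ while $\Lambda\log\Lambda\to0$.

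Under retraining, $\rho'(w_i)+\Lambda w_i=b_i$. The count is then binomial with mean $(1+o(1))L_0\mu$.

Under removal, (15) and (16) show that, with probability tending to one, the count includes every $i$ with
$$b_i/\Lambda-\log\Lambda+\eta\in[\kappa(0),\kappa(t_1)].$$
The number of such indices is binomial with mean $(1+o(1))L_1\mu$. By Chebyshev's inequality, thresholding the count at $(L_0+L_1)\mu/2$ distinguishes the two laws with vanishing error. $\square$

### B.2 Proof of Theorem 4

**A common construction for (a) and (b).** Let $q$ be a smooth convex radial function that equals $\|w\|^2/2$ for $\|w\|\le5$ and is affine in $\|w\|$ for $\|w\|\ge6$. Let $\chi$ be a smooth radial cutoff that equals $1$ for $\|w\|\le4$ and $0$ for $\|w\|\ge5$. Their derivatives of orders one through four have operator norms bounded independently of $d$.

Fix $c_1\le1/4$ so that these derivatives of $c_1q$ have norm at most $1/4$. Given a function $\psi$ and a step length $s$, assign each of the $n-m$ retained samples the loss
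$$\frac\Lambda{n-m}\big(c_1q+(1+c_1)\chi\psi\big),$$
and each of the $m$ deleted samples the linear loss $(1+c_1)\Lambda sw_1/m$.

Suppose that $m\ge2\Lambda s$, and that the derivatives of $\psi$ of orders zero through three are bounded by a small enough constant on $\{\|w\|\le5\}$. Then these losses obey Assumption 1. In particular, convexity holds because $\nabla^2q=I$ on the support of $\chi$. If the bound extends to order four, the losses are third-order smooth.

Let $\bar b$ and $\bar u$ denote $b$ and $u$ divided by $(1+c_1)\Lambda$. Since $\sigma\le\Lambda/\sqrt d$, the event $\|\bar b\|\le2$ has probability tending to one as $d\to\infty$. On this event, for small $s$, both $w$ and $w^-$ have norm less than $4$, and
$$\begin{gathered}w+\nabla\psi(w)=\bar b-se_1,\qquad\Delta=s\big(I+\nabla^2\psi(w)\big)^{-1}e_1,\\ \bar u=\nabla\psi(w+\Delta)-\nabla\psi(w)-\nabla^2\psi(w)\Delta.\end{gathered}\tag{17}$$
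It remains to distinguish $\bar b+\bar u$ from $\bar b$.

**Part (a).** Let $\Omega=\{1\}\times\{\pm1\}^{d-1}$. With independent standard normal coefficients, define the Gaussian field
$$Y(x)=|\Omega|^{-1/2}\sum_{k\in\Omega}\big(\gamma_k\cos\langle k,x\rangle+\gamma_k'\sin\langle k,x\rangle\big).$$
It is $2\pi$-periodic in each coordinate, and $\partial_1Y$ has the same law as $Y$. At each fixed $x$, we have $Y(x)\sim\mathcal N(0,1)$ and $\nabla Y(x)\sim\mathcal N(0,I_d)$.

*Uniform bounds.* For $k$ uniform on $\Omega$, Khintchine's inequality gives $\mathbb E|\langle k,v\rangle|^8\le C\|v\|^8$. For $0\le j\le3$, consider the process $\nabla^jY(x)[v,\dots,v]$ indexed by $x\in[0,2\pi]^d$ and unit vectors $v$. Its variance is at most $C$, and its $L^2$ increments are at most $C(\|x-x'\|+\|v-v'\|)$.

In this $L^2$ metric, the index set has bounded diameter and covering numbers at most $(C\sqrt d/t)^{2d}$ at scale $t$. Dudley's entropy bound (Dudley, 1967) and Markov's inequality then show that, with probability at least $3/4$,
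$$\sup_x\|\nabla^jY(x)\|\le C\sqrt{d\log d},\qquad0\le j\le3.$$

Set
$$\eta=\frac{c_2}{\sqrt{d\log d}},\qquad s=\frac{60}{\eta d},\qquad\psi(w)=\eta s^3\,Y(2\pi w/s).$$
Then $s\asymp\sqrt{(\log d)/d}$, so the hypothesis on $m$ gives $m\ge2\Lambda s$. On the event above,
$$\|\nabla^j\psi\|\le c_3s^{3-j},\qquad0\le j\le3,\tag{18}$$
where $c_3$ can be made as small as needed by decreasing $c_2$.

*The residual is nearly a gradient.* Let $\Psi=-s\,\partial_1\psi$. By (17) and (18),
$$\Delta=se_1+O(s^2)\qquad\text{and}\qquad w+se_1=\bar b+O(s^2).$$
Since $\psi$ is invariant under translation by $se_1$,
$$\nabla\psi(w+\Delta)=\nabla\psi(w)+O(s^3),\qquad\nabla^2\psi(w)\Delta=s\nabla^2\psi(\bar b)e_1+O(s^3).$$
Thus $\bar u=\nabla\Psi(\bar b)+O(s^3)$. Also $\|\nabla\Psi\|\le s^2$ and $\|\nabla^2\Psi\|\le s$, so
$$\Psi(\bar b+\bar u)=\Psi(\bar b)+\|\nabla\Psi(\bar b)\|^2+O(s^5).\tag{19}$$

*A test.* For fixed $\bar b$, the randomness of $Y$ gives
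$$\Psi(\bar b)\sim\mathcal N\big(0,(2\pi\eta s^3)^2\big),\qquad\nabla\Psi(\bar b)\sim\mathcal N\big(0,(4\pi^2\eta s^2)^2I_d\big).$$
For large $d$, with joint probability at least $0.999$ over $Y$ and $b$, we therefore have
$$\|\bar b\|\le2,\qquad|\Psi(\bar b)|\le26\eta s^3,\qquad\|\nabla\Psi(\bar b)\|^2\ge\eta^2s^4d=60\eta s^3.\tag{20}$$
By Markov's inequality, we can fix a realization of $Y$ that satisfies (18) and for which (20) holds with probability at least $0.99$ over $b$.

Since $s^2/\eta\to0$, equations (19) and (20) give $\Psi(\bar b+\bar u)>30\eta s^3$ for large $d$. The set $\{\Psi>30\eta s^3\}$ thus has probability at least $0.99$ under removal and at most $0.01$ under retraining.

**Part (b).** Take $\psi(w)=c_3w_1^3$ with $c_3$ small, and $s=C_1d^{-1/4}$. On the event $\|\bar b\|\le2$, equation (17) gives $\Delta_1\ge s/2$ and
$$\bar u_1=3c_3\Delta_1^2\ge7/\sqrt d,$$
provided that $C_1$ is large enough. The standard deviation of $\bar b_1$ is at most $1/\sqrt d$. Testing whether the first coordinate exceeds $3/\sqrt d$ proves the claim.

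**Part (c).** Use $N=\lceil\Lambda\rceil$ retained samples and $m$ deleted samples, all with loss $\rho(w)$. With probability greater than $0.99$, we have $|b|\le3\sigma\le\Lambda/10$. The equation $(N+m)\rho'(w)+\Lambda w=b$ then forces $w\in[-2,-1/4]$. Consequently,
$$\Delta=\frac{m\rho'(w)}{N\rho''(w)+\Lambda}\in\Big[\frac\theta{12},\frac\theta2\Big]\qquad\text{and}\qquad w+\Delta\le-\frac18.$$
The function $\rho'''$ is bounded below by a positive constant on $[-2,-1/8]$. By (6), $u\ge c_4\Lambda\theta^2=c_4m^2/\Lambda$. If $c\le c_4/7$, then $u\ge7\sigma$. Testing against the threshold $3\sigma$ separates $b+u$ from $b$ and completes the proof. $\square$

## References

- Agarwal, N., Kale, S., Singh, K., and Thakurta, A. (2023). Differentially private and lazy online convex optimization. *COLT*.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4.
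- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*, 2.
- Cao, Y. and Yang, J. (2015). Towards making systems forget with machine unlearning. *IEEE S&P*.
- Chaudhuri, K., Monteleoni, C., and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR*, 12.
- Chien, E., Pan, C., and Milenkovic, O. (2023). Efficient model updates for approximate unlearning of graph-structured data. *ICLR*.
- Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1.
- Fonseca, I. and Gangbo, W. (1995). *Degree Theory in Analysis and Applications*. Oxford University Press.
- Ginart, A., Guan, M., Valiant, G., and Zou, J. (2019). Making AI forget you: Data deletion in machine learning. *NeurIPS*.
- Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13.
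- Guo, C., Goldstein, T., Hannun, A., and van der Maaten, L. (2020). Certified data removal from machine learning models. *ICML*. arXiv:1911.03030.
- Iyengar, R., Near, J., Song, D., Thakkar, O., Thakurta, A., and Wang, L. (2019). Towards practical differentially private convex optimization. *IEEE S&P*.
- Kifer, D., Smith, A., and Thakurta, A. (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
- Kuang, Q. and Xia, Y. (2026). Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv preprint.
- Neel, S., Roth, A., and Sharifi-Malvajerdi, S. (2021). Descent-to-delete: Gradient-based methods for machine unlearning. *ALT*.
- Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15.
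- Redberg, R., Koskela, A., and Wang, Y.-X. (2023). Improving the privacy and practicality of objective perturbation for differentially private linear learners. *NeurIPS*. arXiv:2401.00583.
- Sekhari, A., Acharya, J., Kamath, G., and Suresh, A. T. (2021). Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*.
- Suriyakumar, V. and Wilson, A. (2022). Algorithms that approximate data removal: New results and limitations. *NeurIPS*.
- Ullah, E., Mai, T., Rao, A., Rossi, R., and Arora, R. (2021). Machine unlearning via algorithmic stability. *COLT*.
- Üstünel, A. S. and Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer.
- Warnecke, A., Pirch, L., Wressnegger, C., and Rieck, K. (2023). Machine unlearning of features and labels. *NDSS*.
- Watkins, A. and Arora, R. (2026). Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.
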